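# HLion: Reaching the Hadamard Ideal and Converging Without Diagonal Isotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

OLion (Wang, Shen and Zhang, 2026) uses the entrywise sign of an orthogonalized momentum as a stand-in for the best partial Hadamard update. Its convergence theorem covers exact gradients without momentum and pays the full Frobenius curvature $Ld_1d_2$. It controls the gradient only under isotropy, density and spectral-flatness conditions along the trajectory. We remove these restrictions by changing how the signs are chosen; some change is known to be necessary. The resulting method, *HLion* (*Hadamard Lion*), rounds a point in the intersection of the spectral and $\ell_\infty$ balls. For every shape, it takes sign steps of spectral norm $O(\sqrt{d_1})$ and attains the optimal deterministic and stochastic rates in the intersection geometry, with absolute constants. When $4\mid d_1$ and $d_1\ge Cd_2\log^2(2d_2)$, every step can be an *exact* partial Hadamard matrix. This follows from a polynomial-time rounding that retains half of the relaxed objective, which gives a 2-approximation for the maximal-update problem that motivates OLion.

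## 1 Introduction

Muon (Jordan et al., 2024) and Lion (Chen et al., 2023) take maximal steps in the spectral norm and the entrywise $\ell_\infty$ norm, respectively. A $d_1\times d_2$ update that is extremal for both has entries $\pm1$ and orthogonal columns. Wang et al. (2026) call the set of these matrices the *Hadamard ideal*. They regard linear maximization over it as intractable, so OLion instead moves along $\operatorname{sign}(Q_t)$, where $Q_t$ is the polar factor of the update signal.

For an $L$-smooth objective and exact gradients, their main result (Theorem 4.4 there) is
$$
\sum_{t<T}\eta_t\Phi_t\le f(X_0)-f_{\inf}+\frac L2d_1d_2\sum_{t<T}\eta_t^2,
\qquad \Phi_t=\|Q_t\|_1\,\alpha_t(1-\varepsilon\rho_t). \tag{1}
$$
Here $\alpha_t$ and $\rho_t$ are the mean and relative spread of the gradient's nonzero singular values, and $\varepsilon$ is the parameter of a diagonal-isotropy assumption.

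This bound has three limitations. The quantity $\Phi_t$ can be negative, because the OLion direction can point uphill (Smirnova and Kravatskiy, 2026). The curvature term is that of an arbitrary sign matrix, so it shows no benefit from orthogonalization. Finally, the update need not be close to the ideal: even for a dense orthogonal gradient, its spectral norm can be too large by a factor of order $\sqrt{d_1}$ (Section 5.1).

*Can an optimizer step inside the Hadamard ideal and still converge at the optimal rate, with no structural condition on its gradients?*

We show that it can for sufficiently tall matrices, and that it can come arbitrarily close for all large shapes. The reason is geometric. In the tall case, the convex hull of the Hadamard ideal contains the intersection of the two norm balls scaled by $1/2$.

**Contributions.** First, we prove a rounding theorem that produces spectrally bounded, nearly Hadamard, or exactly Hadamard sign matrices with a dimension-free loss of alignment (Theorem 4.1). Second, we strengthen (1) by replacing $\Phi_t$ with a norm of the gradient, and $Ld_1d_2$ with the curvature along spectrally bounded sign matrices (Theorem 4.3). One instance of this result implies (1) for the new iterates, with the same constants. Third, we cover Lion's two-timescale momentum, stochastic gradients and weight decay (Theorem 4.5), and show that the rates are optimal (Proposition 5.1).

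The price is a more expensive step. The constant in the tallness condition is large, and we make no claim about training speed in practice.

## 2 Related Work

### 2.1 Spectral and sign-based updates

**Norm-based optimizers.** Bernstein and Newhouse (2024) describe optimizers through the norms that define their steps. Pethick et al. (2025) and Kovalev (2025) analyze momentum methods with a linear oracle over a norm ball. Once the oracle is built, our convergence proofs follow this line and the momentum argument of Cutkosky and Mehta (2020). The matrix part of our noise assumption is of the type used by An et al. (2025).

**Combining the two geometries.** Mishra et al. (2026) obtain stochastic rates for sign-after-orthogonalization under an assumed alignment inequality. Smirnova and Kravatskiy (2026) give a $4\times4$ gradient on which this direction ascends. Their convergent variants use error feedback and extra buffers, and the model they analyze takes ordinary Muon steps. LionMuon (Bolatov et al., 2026) alternates spectral steps with sign steps.

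### 2.2 Hadamard matrices and rounding

**Exact and approximate constructions.** Partial Hadamard matrices have been counted in tall regimes (de Launey and Levin, 2010; Davis, 2026) and constructed in nearly square ones (Young, 2026). Alexeev, Jasper and Mixon (2025) round flat orthogonal matrices to sign matrices whose condition numbers tend to one. These works do not require correlation with a prescribed matrix. Kashin and Szarek (2003) study the related question of which Gram matrices arise from uniformly bounded functions.

**Borrowed tools.** Independent rounding goes back to Raghavan and Thompson (1987). Adjusting Gaussian correlations before taking signs is an idea of Krivine (1979), and Emrich and Piedmonte (1991) use thresholds to prescribe binary means and covariances. Our subgaussian estimate uses the covariance splitting of Barber and Kolar (2018); see also Zou and Vershynin (2026). Reserving a small structure to correct a random construction is the absorption principle of Rödl, Ruciński and Szemerédi (2006). Our correction uses a lattice chain of Barnes–Wall type (Barnes and Wall, 1959) and resembles gadget decomposition (Micciancio and Peikert, 2012).

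**Positioning of HLion.** The main new ingredient is the exact rounding in Theorem 4.1(c). To our knowledge, it is the first constant-factor linear oracle over partial Hadamard matrices, and it gives the first optimal-rate method whose steps all lie in that set.

## 3 Preliminaries

**Notation.** Parameters lie in $\mathbb R^{d_1\times d_2}$ with $d_1\ge d_2$, and $G_t=\nabla f(X_t)$. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The polar factor of $G$ is $\mathcal O(G)$, and $\operatorname{off}(A)$ is $A$ with its diagonal set to zero. A *sign matrix* has all entries in $\{\pm1\}$. The letters $c,C$ denote positive absolute constants.

**The Hadamard ideal and its relaxation.** We scale the ideal to have unit entries:
$$
\mathcal H=\{S\in\{\pm1\}^{d_1\times d_2}:S^\top S=d_1I\}.
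$$
For a radius $\tau\ge\sqrt{d_1}$, define the intersection norm, its unit ball and its dual norm by
$$
\|Z\|_{(\tau)}=\max\{\|Z\|_\infty,\|Z\|/\tau\},\qquad
\mathcal K_\tau=\{Z:\|Z\|_{(\tau)}\le1\},\qquad
\Psi_\tau(G)=\max_{Z\in\mathcal K_\tau}\langle G,Z\rangle .
$$
Then $\mathcal H\subseteq\mathcal K_{\sqrt{d_1}}$. Since $\mathcal K_\tau$ contains $\mathcal O(G)$ and lies in both norm balls,
$$
\|G\|_F\le\|G\|_*\le\Psi_\tau(G)\le\min\{\|G\|_1,\ \tau\|G\|_*\}. \tag{2}
$$

## 4 Method: Hadamard Lion

The target is the maximal-update problem of Wang et al. (2026),
$$
\max_{S\in\mathcal H}\ \langle G,S\rangle. \tag{3}
$$
We first maximize over $\mathcal K_\tau$, which is a semidefinite program. We then round the maximizer $Z$ by one of three rules, specified fully in the appendices.

**Independent rounding.** Rule (a) moves $Z$ slightly towards $\operatorname{sign}(G)$ and rounds the entries independently. Rule (b) rounds a mixture of $Z$ and a fixed approximate Hadamard matrix.

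**Exact rounding.** Rule (c) rounds at least 98% of the rows with correlated signs, chosen so that the columns are orthogonal in expectation. It then builds the remaining rows to cancel every column inner product exactly.

### 4.1 The HLion Algorithm

> **Algorithm 1 (HLion).** Fix $\tau$, a rounding rule, step sizes $\eta_t$, momentum parameters $\beta_1,\beta_2$ and weight decay $\lambda\ge0$. Set $M_{-1}=0$. For $t=0,\dots,T-1$:
>
> 1. Query a gradient estimate $g_t$ at $X_t$.
> 2. **Momentum:** $M_t=\beta_2M_{t-1}+(1-\beta_2)g_t$ and $\widetilde G_t=(1-\beta_1)g_t+\beta_1M_t$.
> 3. **Relax:** choose $Z_t\in\arg\max_{Z\in\mathcal K_\tau}\langle\widetilde G_t,Z\rangle$.
> 4. **Round:** obtain a sign matrix $S_t$ from $(\widetilde G_t,Z_t)$.
> 5. **Update:** $X_{t+1}=X_t-\eta_tS_t-\lambda\eta_tX_t$.

Only steps 3 and 4 differ from OLion, whose RMS factor we absorb into $\eta_t$. The momentum is the only optimizer state that changes between steps.

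### 4.2 Convergence Analysis of HLion

The following theorem takes the place of diagonal isotropy. Running times count exact real arithmetic, sampling and scalar root finding as basic operations.

**Theorem 4.1 (Rounding to the Hadamard ideal).** *Let $Z\in\mathcal K_\tau$ satisfy $v:=\langle G,Z\rangle\ge\|G\|_F$. In each case below, a randomized procedure with polynomial expected running time returns a sign matrix $S$ that always satisfies*
$$
\langle G,S\rangle\ge\kappa v,\qquad \|S\|_{(\tau)}\le r. \tag{4}
$$

*(a) **Every shape.** For any $\tau\ge\sqrt{d_1}$, one can take $(\kappa,r)=(1,9)$. More precisely, $\|S\|\le\tau+8\sqrt{d_1}$.*

*(b) **Nearly Hadamard.** Let $\tau=\sqrt{d_1}$ and $\delta\in(0,1)$, and let $d_1$ exceed a threshold depending only on $\delta$. One can take $(\kappa,r)=(c\delta^2,2)$, with every singular value of $S$ in $[(1-\delta)\sqrt{d_1},(1+\delta)\sqrt{d_1}]$. The procedure uses one fixed matrix that does not depend on $G$ or $Z$.*

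*(c) **Exactly Hadamard.** Let $\tau=\sqrt{d_1}$, $4\mid d_1$ and $d_1\ge Cd_2\log_2^2(2d_2)$. One can take $(\kappa,r)=(1/2,1)$, with $S\in\mathcal H$.*

*Proof.* See Appendix B for (a) and (b), and Appendix C for (c). ∎

By (2), a maximizer over $\mathcal K_\tau$ satisfies the hypothesis, so (c) is a 2-approximation for (3). Comparing support functions gives, for the shapes in (c),
$$
\tfrac12\mathcal K_{\sqrt{d_1}}\subseteq\operatorname{conv}\mathcal H\subseteq\mathcal K_{\sqrt{d_1}}. \tag{5}
$$

**The full-gradient setting.** From now on, $(\kappa,r)$ are the constants of the chosen rule. We begin in the setting of (1), where $g_t=G_t$ and $\beta_1=\lambda=0$.

**Assumption 4.2 (Curvature along sign steps).** The function $f$ is differentiable, $f\ge f_{\inf}$, and $f(X_0)-f_{\inf}\le\Delta$ with $\Delta>0$. There is $\bar L>0$ such that
$$
f(X-\eta S)\le f(X)-\eta\langle\nabla f(X),S\rangle+\tfrac12\bar L\eta^2
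$$
for all $X$, all $\eta\ge0$ and all sign matrices $S$ with $\|S\|\le r\tau$.

The Frobenius smoothness assumed for (1) implies this with $\bar L=Ld_1d_2$, for every $\tau$.

**Theorem 4.3 (Descent and convergence without isotropy).** *Under Assumption 4.2, every run of full-gradient HLion satisfies*
$$
f(X_{t+1})\le f(X_t)-\kappa\eta_t\Psi_\tau(G_t)+\tfrac12\bar L\eta_t^2,
\qquad
\kappa\sum_{t<T}\eta_t\Psi_\tau(G_t)\le\Delta+\frac{\bar L}2\sum_{t<T}\eta_t^2 .
$$
*In particular, $\eta_t=\sqrt{2\Delta/(\bar LT)}$ gives*
$$
\frac1T\sum_{t<T}\Psi_\tau(G_t)\le\frac1\kappa\sqrt{\frac{2\bar L\Delta}{T}} .
$$
*If $f$ is $L$-smooth in the Frobenius norm and rule (a) is run with the radii $\tau_t=\max\{\sqrt{d_1},\|\operatorname{sign}(\mathcal O(G_t))\|\}$, then*
$$
\sum_{t<T}\eta_t\max\{\Phi_t,\|G_t\|_*\}\le f(X_0)-f_{\inf}+\frac L2d_1d_2\sum_{t<T}\eta_t^2, \tag{6}
$$
*where $\Phi_t$ may be computed with any isotropy parameter valid for $G_t$.*

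The proof is in Appendix D.

**Discussion and interpretation.** Inequality (6) retains (1) and also controls the gradient when $\Phi_t\le0$. The choice $\tau=\sqrt{d_1}$ instead exploits spectral control, and $\bar L$ can then be smaller than $Ld_1d_2$ by a factor of order $d_1d_2$ (Section 5.1). The measure $\Psi_\tau$ is the natural one for such steps, since no sign matrix with $\|S\|\le r\tau$ has $\langle G,S\rangle>r\Psi_\tau(G)$.

**Momentum, noise and weight decay.** The full algorithm requires a Lipschitz gradient, but only in the intersection norm.

**Assumption 4.4 (Smoothness and noise).** We have $f\ge f_{\inf}$, $f(X_0)-f_{\inf}\le\Delta$ and
$$
\Psi_\tau(\nabla f(X)-\nabla f(Y))\le L_\tau\|X-Y\|_{(\tau)},
$$
with $\Delta,L_\tau>0$. Also, $g_t=G_t+\xi_t'+\xi_t''$, where both noise terms have mean zero given the past, and
$$
\mathbb E(\xi_t')_{ij}^2\le\sigma_{ij}^2,\qquad \mathbb E\,\xi_t''\xi_t''^{\top}\preceq V^2
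$$
for fixed $\sigma_{ij}\ge0$ and $V\succeq0$. Put $\sigma=\sum_{ij}\sigma_{ij}+\tau\operatorname{tr}V$.

If the gradient has Lipschitz constants $L$, $L_\infty$ and $L_{\rm op}$ in the Frobenius, $\ell_\infty$ and spectral geometries, then (2) allows $L_\tau\le\min\{Ld_1d_2,L_\infty,\tau^2L_{\rm op}\}$.

**Theorem 4.5 (Convergence of the full algorithm).** *Under Assumption 4.4, choose*
$$
\gamma=\min\Big\{1,\sqrt{\frac{L_\tau\Delta}{\sigma^2T}}\Big\},\quad
\beta_2=1-\gamma,\quad \beta_1\in[1-\sqrt\gamma,1],\quad
\eta_t=\eta=\frac1{2r}\sqrt{\frac{\gamma\Delta}{L_\tau T}},
$$
*with $\gamma=1$ if $\sigma=0$. Suppose $\lambda\eta\le1$ and $\lambda\|X_0\|_{(\tau)}\le r$. Then $\lambda\|X_t\|_\infty\le r$ and $\lambda\|X_t\|\le r\tau$ for all $t$, and*
$$
\frac1T\sum_{t<T}\mathbb E\big[\kappa\Psi_\tau(G_t)+\lambda\langle G_t,X_t\rangle\big]
\le11r\max\Big\{\sqrt{\frac{L_\tau\Delta}T},\Big(\frac{L_\tau\Delta\sigma^2}T\Big)^{1/4}\Big\}. \tag{7}
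$$

The proof is in Appendix D. For $\lambda=0$, this is a stationarity bound with one sample per step. For $\lambda>0$, the bracket equals $\lambda\max_{U\in(\kappa/\lambda)\mathcal K_\tau}\langle G_t,X_t-U\rangle$. Thus the iterates stay in $(r/\lambda)\mathcal K_\tau$ and, for convex $f$, compete with the best point of the smaller set $(\kappa/\lambda)\mathcal K_\tau$.

**Skipping the semidefinite program.** One may replace $Z_t$ by $Q/\|Q\|_{(\tau)}$, where $Q=\mathcal O(\widetilde G_t)$, or by $0$ if $Q=0$. Then $v\ge\|\widetilde G_t\|_*$. Apart from (6), both theorems hold with the same proofs and with $\|G_t\|_*$ in place of $\Psi_\tau(G_t)$.

## 5 Separation and Sharpness

### 5.1 A dense gradient with a flat spectrum does not give OLion spectral control

Let $d_1=d_2=n=3^k$ and $\tau=\sqrt n$. Index rows and columns by $\mathbb Z_3^k$, and take the Hartley matrix
$$
Q_{xy}=n^{-1/2}\big(\cos(2\pi\,x\cdot y/3)+\sin(2\pi\,x\cdot y/3)\big).
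$$
It is orthogonal, by character orthogonality and the identity $(\cos a+\sin a)(\cos b+\sin b)=\cos(a-b)+\sin(a+b)$.

The entries of $\sqrt nQ$ are $1$, $(\sqrt3-1)/2$ and $-(\sqrt3+1)/2$. They occur equally often in each row $x\ne0$, and row $0$ is positive. Hence $\mathbf 1^\top\operatorname{sign}(Q)\mathbf 1\ge n^2/3$, so $\|\operatorname{sign}(Q)\|\ge n/3$.

Now let
$$
f(X)=\langle Q,X\rangle+\frac{(\mathbf 1^\top X\mathbf 1)^2}{2n^3}+\frac{X_{00}^2}2+\frac{\|X\|_F^2}{2n^2}.
$$
Each quadratic term is at most $\frac12\|X\|_{(\tau)}^2$, so we may take $L_\tau=3$, and $\bar L=83$ for rule (a). In contrast, $Ld_1d_2\ge n^2$, $L_\infty\ge n$ and $\tau^2L_{\rm op}\ge n$.

At $X=0$ the gradient is $Q$, which is dense and has $\rho=0$. Along $\operatorname{sign}(Q)$ the slope is at most $n^{3/2}$ and the curvature is at least $n/9$. An OLion step therefore gains at most $4.5n^2$, whatever its length.

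Since $\sqrt{n/2}\,Q\in\mathcal K_\tau$, we have $\Psi_\tau(Q)^2\ge n^3/2$. An HLion step with $\eta=\Psi_\tau(Q)/83$ gains at least $n^3/332$.

### 5.2 The rates are optimal

For $\lambda=0$ and rules (a) or (c), Theorem 4.5 reaches $\mathbb E\Psi_\tau(\nabla f)\le\epsilon$ at a random iterate within $O(1+L_\tau\Delta\epsilon^{-2}+L_\tau\Delta\sigma^2\epsilon^{-4})$ queries. Methods with unrestricted real-valued steps cannot do better.

**Proposition 5.1.** *Let $\tau=\sqrt{d_1}$ and $\epsilon\le c\sqrt{L_\tau\Delta}$, and let $d_2$ be large enough in terms of $L_\tau,\Delta,\sigma,\epsilon$. Every randomized first-order method that guarantees $\mathbb E\Psi_\tau(\nabla f)\le\epsilon$ under Assumption 4.4 needs $\Omega(L_\tau\Delta\epsilon^{-2}+L_\tau\Delta\sigma^2\epsilon^{-4})$ queries.*

*Proof.* This lower bound is known for $L_\tau$-smooth functions $F$ on a Euclidean space of large enough dimension, with initial gap $\Delta$ and gradient variance $\sigma^2$ (Carmon et al., 2020; Arjevani et al., 2023). Given such an $F$ on $\mathbb R^{d_2}$, put $f(X)=F(X^\top\mathbf 1/d_1)$.

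We have $\|X^\top\mathbf 1/d_1\|_2\le\|X\|_{(\tau)}$. Testing against $Z=\mathbf 1y^\top/\|y\|_2$ then shows that $\Psi_\tau(\mathbf 1y^\top/d_1)=\|y\|_2$. Thus $f$ has the required smoothness, and $\Psi_\tau(\nabla f)=\|\nabla F\|_2$.

A noise vector $\zeta$ becomes $\xi''=\mathbf 1\zeta^\top/d_1$. It satisfies Assumption 4.4 with $V=\sigma d_1^{-3/2}\mathbf 1\mathbf 1^\top$, for which $\tau\operatorname{tr}V=\sigma$. Any method for $f$ therefore gives one for $F$ with the same number of queries. ∎

### 5.3 Exact Hadamard steps must lose a constant

For $d_2\ge2$, the factor $1/2$ in (5) cannot be raised above $1/\sqrt2$. Let $G$ have ones in its first two columns and zeros elsewhere. Then $G/\sqrt2\in\mathcal K_{\sqrt{d_1}}$, so $\Psi_{\sqrt{d_1}}(G)\ge\sqrt2d_1$. The first two columns of any $S\in\mathcal H$ disagree in half of the rows, so $\langle G,S\rangle\le d_1$.

## 6 Conclusion

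Rounding a point of the intersection ball gives sign updates with spectral control and optimal convergence rates, without isotropy, density or flatness conditions. For sufficiently tall matrices, confining every step to the Hadamard ideal costs only a constant factor.

We do not obtain exact rounding for nearly square matrices, and we do not know whether the factor $\log^2(2d_2)$ can be reduced. The best constant in (5) lies between $1/2$ and $1/\sqrt2$. Bringing the cost of a step close to that of Newton–Schulz iteration also remains open.

## Appendix A. Concentration Bounds

We use two standard facts (Vershynin, 2018, Chapter 4). The unit sphere of $\mathbb R^n$ has a $1/4$-net of size at most $9^n$. The spectral norm of a matrix is at most twice the maximum of its bilinear form over such nets, or of its absolute quadratic form if it is symmetric.

**Lemma A.1.** *Let $\Xi$ be $d\times n$ with $n\le d$. Suppose its entries are independent and centered, each supported in an interval of length 2. Then $\Pr(\|\Xi\|>7\sqrt d)\le e^{-1.7d}$ and $\mathbb E\|\Xi\|^2\le50d$.*

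*Proof.* For unit vectors $x,y$, Hoeffding's inequality gives $\Pr(x^\top\Xi y>3.5\sqrt d)\le e^{-6.125d}$. A union bound over at most $9^{2d}$ pairs proves the first claim. Since $\|\Xi\|\le2d$, we get $\mathbb E\|\Xi\|^2\le49d+4d^2e^{-1.7d}\le50d$. ∎

**Lemma A.2.** *Let $A$ have $n$ columns and at most $d$ independent rows $a_i$. Suppose $\|\mathbb EA\|^2\le d$ and $\mathbb E\exp\langle u,a_i-\mathbb Ea_i\rangle\le\exp(5\|u\|_2^2)$ for all $u$. Then*
$$
\Pr\big(\|A^\top A-\mathbb EA^\top A\|>t\big)\le4\cdot9^n\exp\big(-c\min\{t^2/d,t\}\big).
$$
*In particular, if $n\le d$, the deviation is at most $C_0\sqrt{dn}$ with probability at least $1/2$, for an absolute constant $C_0\ge1$.*

*Proof.* Fix a unit vector $u$ and put $\zeta_i=\langle u,a_i-\mathbb Ea_i\rangle$. Then
$$
\|Au\|_2^2-\mathbb E\|Au\|_2^2=\sum_i(\zeta_i^2-\mathbb E\zeta_i^2)+2\sum_i\langle u,\mathbb Ea_i\rangle\zeta_i .
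$$
Bernstein's inequality applies to the first sum, whose terms are uniformly subexponential. The second sum is subgaussian with variance proxy $40d$. Bound each at level $t/4$ and take a union bound over a net. ∎

**Lemma A.3** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation). *If the entries in Lemma A.1 also have variance at most $\nu$, then $\Pr(\|\Xi\|>C\sqrt{\nu d}+t)\le2de^{-ct^2}$.*

## Appendix B. Proof of Theorem 4.1(a) and (b)

We may assume $G\ne0$, since for $G=0$ the output for any other input is valid. Here and in Appendix C, each random choice is checked and redrawn until it has the stated properties. All success probabilities are at least inverse polynomial, which gives the running-time claim.

If $S$ has entries in $[-1,1]$, then $\langle G,S\rangle\le\|G\|_1\le d_1\|G\|_F\le d_1v$. For a random such $S$ and $\kappa,\theta\ge0$, it follows that
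$$
\mathbb E\langle G,S\rangle\ge(\kappa+\theta)v\quad\Longrightarrow\quad\Pr(\langle G,S\rangle\ge\kappa v)\ge\theta/d_1. \tag{8}
$$

**Part (a).** Let $J$ be a sign matrix with $\langle G,J\rangle=\|G\|_1$. Put $\theta=d_2^{-1/2}$ and $Z'=(1-\theta)Z+\theta J$, so that $\|Z'\|\le\tau+\sqrt{d_1}$. Draw a sign matrix $S$ with independent entries and mean $Z'$.

The deficit $\|G\|_1-\langle G,S\rangle$ is nonnegative and has mean $(1-\theta)(\|G\|_1-v)$. By Markov's inequality, $\langle G,S\rangle\ge v$ with probability at least $\theta$. By Lemma A.1, the bound $\|S-Z'\|\le7\sqrt{d_1}$ fails with probability at most $e^{-1.7d_1}\le\theta/2$. Both requirements therefore hold with probability at least $\theta/2$. ∎

**Part (b).** Theorem 1 of Alexeev et al. (2025) gives $d_1\times d_1$ sign matrices whose condition numbers tend to one as $d_1\to\infty$. The mean squared singular value of such a matrix is $d_1$. For large $d_1$, its first $d_2$ columns thus form a matrix $H$ with singular values in $(1\pm\delta/4)\sqrt{d_1}$. Replace $H$ by $-H$ if necessary, so that $\langle G,H\rangle\ge0$.

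Put $\theta=2c\delta^2$ and $Z'=(1-\theta)H+\theta Z$, and draw $S$ with independent entries and mean $Z'$. Then $\|Z'-H\|\le3\theta\sqrt{d_1}$. Each entry of $S$ has variance at most $4\theta$, because $|Z'_{ij}|\ge1-2\theta$.

For small enough $c$, Lemma A.3 with $t=\sqrt{\theta d_1}$ gives $\|S-H\|\le\frac34\delta\sqrt{d_1}$, except with probability $2d_1e^{-c'\theta d_1}$. This bound places the singular values of $S$ in the required interval. By (8), $\langle G,S\rangle\ge\theta v/2$ with probability at least $\theta/(2d_1)$. For large $d_1$, this is more than twice the failure probability. ∎

## Appendix C. Proof of Theorem 4.1(c)

### C.1 Sign vectors with prescribed moments

**Lemma C.1.** *Let $y\in\mathbb R^n$ satisfy $\|y\|_\infty\le0.52$. Let $\Theta$ be symmetric with zero diagonal, $\|\Theta\|\le0.28$, and rows of Euclidean norm at most $0.14$. There is a random $s\in\{\pm1\}^n$ with*
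$$
\mathbb Es=y,\qquad \operatorname{off}(\operatorname{Cov}s)=\Theta,\qquad
\mathbb E\exp\langle u,s-y\rangle\le\exp(5\|u\|_2^2)\quad\text{for all }u.
$$

*Proof.* We take $s=\operatorname{sign}(\mu+g)$, where $g\sim N(0,\Sigma)$ and $\Sigma$ has unit diagonal.

**Step 1: Means.** Choose $\mu_j$ with $\operatorname{erf}(\mu_j/\sqrt2)=y_j$. Since $\operatorname{erf}(1/2)>0.52$, we have $\mu_j^2\le1/2$. Put $a_j=\sqrt{2/\pi}\,e^{-\mu_j^2/2}$, so that $a_j^2\ge0.386$.

**Step 2: Covariances.** The derivative of a bivariate normal quadrant probability with respect to the correlation is the density at the corner (Plackett, 1954). Therefore
$$
\operatorname{Cov}(s_j,s_k)=a_ja_k\int_0^{\Sigma_{jk}}\psi(u)\,du,\qquad
\psi(u)=\frac1{\sqrt{1-u^2}}\exp\frac{2u\mu_j\mu_k-u^2(\mu_j^2+\mu_k^2)}{2(1-u^2)} .
$$
Let $|u|\le1/2$. Since $2|\mu_j\mu_k|\le\mu_j^2+\mu_k^2\le1$, the exponent is at least $-\frac{|u|}{2(1-|u|)}\ge-|u|$ and at most $\frac{|u|}{2(1+|u|)}\le\frac12\ln(1+|u|)$. Hence
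$$
1-|u|\le\psi(u)\le(1-|u|)^{-1/2}\le1+|u| .
$$
It follows that $|\int_0^\rho\psi-\rho|\le\rho^2/2$ for $|\rho|\le1/2$.

The matrix with entries $x_{jk}=\Theta_{jk}/(a_ja_k)$ has spectral norm at most $3/4$ and rows of norm at most $3/8$. For $j\ne k$, we can therefore solve $\int_0^{\Sigma_{jk}}\psi=x_{jk}$ with $|\Sigma_{jk}|\le1/2$. The solution satisfies $|\Sigma_{jk}|\le\frac43|x_{jk}|$, and hence $|\Sigma_{jk}-x_{jk}|\le\frac89x_{jk}^2$.

These differences form a symmetric matrix with absolute row sums at most $\frac89(\frac38)^2=\frac18$. Thus $\|\Sigma-I\|\le7/8$, and $\Sigma$ is a valid covariance matrix.

**Step 3: Tails.** Write $g=g'+g''/\sqrt8$, with independent $g'\sim N(0,\Sigma-I/8)$ and $g''\sim N(0,I)$. Given $g'$, the $s_j$ are independent with means $\operatorname{erf}(2(\mu_j+g_j'))$. Hoeffding's lemma contributes the factor $\exp(\|u\|_2^2/2)$.

The conditional mean of $\langle u,s\rangle$ is $(4/\sqrt\pi)\|u\|_2$-Lipschitz in $g'$, and $\|\Sigma-I/8\|\le7/4$. Gaussian concentration contributes the factor $\exp(14\|u\|_2^2/\pi)$. Finally, $1/2+14/\pi<5$. ∎

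### C.2 Realizing an integer Gram matrix exactly

The next lemma realizes every small even matrix as the off-diagonal part of a Gram matrix. It is essential that the support $\Omega$ is fixed before the target is known.

**Lemma C.2 (Absorber).** *Let $N=2^\ell$ with $\ell\ge1$, and let $K\ge(284C_0)^2\ell$ be an integer. There is a matrix $\Omega\in\{0,1\}^{M\times N}$, with $M\le5002NK\ell$ and with rows that split into identical pairs, having the following property.*

*For every symmetric $N\times N$ matrix $E$ with zero diagonal, even integer entries and $\|E\|\le NK$, one can find in expected polynomial time a matrix $W$ with*
$$
|W_{ij}|=\Omega_{ij}\quad\text{for all }i,j,\qquad \operatorname{off}(W^\top W)=E .
$$

*Proof.* We append rows to $W$ in $\ell$ rounds, indexed by $b=N/2,N/4,\dots,1$. Let $R=E-\operatorname{off}(W^\top W)$ be the current residual, and put $q=N/(2b)$. We maintain the following invariant.

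> At the start of round $b$, the residual has even entries, is block diagonal with $q$ blocks $R_1,\dots,R_q$ of size $2b$, and satisfies $\|R\|\le601NK$.

It holds initially, and each round halves the block size. After the last round, $R$ is diagonal with zero diagonal, so $R=0$.

Let $H_w$ be the Sylvester matrix of order $w$, a tensor power of $H_2=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Suppose $V_1,\dots,V_q\in\{0,\pm1\}^{h\times2b}$, and let $w\le q$ be a power of two. To *append them with weight $w$* means to append the $qh\times N$ matrix whose $(i,p)$ block is $(H_w\otimes I_{q/w})_{ip}V_p$. Its Gram matrix is block diagonal with blocks $wV_p^\top V_p$. We can therefore treat the $q$ blocks separately.

**Step 1: Shrink the residual.** Put $h=10^4Kb$, so that $qh=5000NK$. Draw the $h$ rows of $V_p$ independently from Lemma C.1, with $y=0$ and $\Theta=R_p/(qh)$. This is allowed because $\|\Theta\|\le601/5000<0.14$. By Lemma A.2, with probability at least $1/2$,
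$$
\|\operatorname{off}(V_p^\top V_p)-R_p/q\|\le C_0\sqrt{2bh}.
$$
Append these matrices with weight $q$. The residual stays even because $h$ is even, and now
$$
\|R\|\le C_0q\sqrt{2bh}=C_0N\sqrt{5000K}\le\frac{NK}{4\sqrt\ell}. \tag{9}
$$

**Step 2: Expand the corner in digits.** Fix $p$, and let $R^\times$ be the upper right $b\times b$ corner of the new $R_p$. Choose a diagonal matrix $\Lambda$ with diagonal entries $\pm1$ such that
$$
\|H_b\Lambda R^\times\|_\infty\le NK/2. \tag{10}
$$
By (9) and Hoeffding's inequality, a uniformly random choice fails with probability at most $2b^2e^{-2\ell}\le1/2$.

Write $b=2^j$ and $s=\ell-1=j+\log_2q$. Note that $s\le K/2$. Define
$$
P_k=\begin{cases}I_{2^k}\otimes H_2\otimes I_{b/2^{k+1}},&0\le k<j,\\ 2I_b,&j\le k<s,\end{cases}
\qquad \Gamma_0=I_b,\quad\Gamma_{k+1}=\Gamma_kP_k .
$$
Then $\Gamma_k=w_kU_k$, where
$$
(w_k,U_k)=\begin{cases}(1,\ H_{2^k}\otimes I_{b/2^k}),&k\le j,\\ (2^{k-j},\ H_b),&k\ge j.\end{cases}
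$$
Each $U_k$ is symmetric, has entries in $\{0,\pm1\}$ and has orthogonal columns. Also, $w_k\le q$ and $\Gamma_s=qH_b$. Each $2P_k^{-1}$ is an integer matrix, and left multiplication by $P_k^{-1}$ increases neither $\|\cdot\|$ nor $\|\cdot\|_\infty$.

Start from the integer matrix $Y_0=\frac12\Lambda R^\times$. For $k<s$, let $D_k$ be zero where $Y_k$ is even, and an independent uniform sign where $Y_k$ is odd. By Lemma A.1, we may require $\|D_k\|\le7\sqrt b$. The matrix $Y_{k+1}=P_k^{-1}(Y_k-D_k)$ is again integral. Setting $D_s=Y_s$, we obtain
$$
Y_0=\sum_{k=0}^s\Gamma_kD_k,\qquad
D_s=\frac{H_b\Lambda R^\times}N-\sum_{k<s}P_{s-1}^{-1}\cdots P_k^{-1}D_k. \tag{11}
$$
By (9) and (10),
$$
\|D_s\|_\infty\le K/2+s\le K,\qquad \|D_s\|\le(K/4+7s)\sqrt b\le7K\sqrt b .
$$
Put $K_k=1$ for $k<s$ and $K_s=K$. Then every digit satisfies $\|D_k\|_\infty\le K_k$ and $\|D_k\|\le7K_k\sqrt b$.

**Step 3: Split the digits into sign matrices.** For each entry $z$ of $D_k$, independently arrange $K_k+z$ plus signs and $K_k-z$ minus signs in uniformly random order. This gives sign matrices $B_{k,1},\dots,B_{k,2K_k}$ with sum $2D_k$.

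Each $B_{k,a}$ has independent entries and mean $D_k/K_k$. Lemma A.1 gives $\mathbb E\|B_{k,a}\|^2\le2(49b+50b)\le200b$. By Markov's inequality, with probability at least $1/2$,
$$
\sum_a\|B_{k,a}\|^2\le800K_kb. \tag{12}
$$

**Step 4: Cancel the corner.** Carry out Steps 2 and 3 for every block $p$. For each pair $(k,a)$, append the resulting $q$ matrices $[\,U_k\Lambda\ \ B_{k,a}\,]$ with weight $w_k$. Within one block, the added Gram matrix has three parts.

- The upper left part is diagonal, so it does not affect $R$.
- The upper right part is $\sum_kw_k\Lambda U_k(2D_k)=2\Lambda Y_0=R^\times$, by (11). The corner is therefore cancelled exactly.
- The lower right part is $\sum_{k,a}w_kB_{k,a}^\top B_{k,a}$. By (12), its norm is at most $800qb(s+K)\le600NK$. Its entries are even, because every entry of $B_{k,a}^\top B_{k,a}$ has the parity of $b$ and each $k$ has an even number of terms.

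For $A\succeq0$, both $A$ and its diagonal lie between $0$ and $\|A\|I$, so $\|\operatorname{off}A\|\le\|A\|$. Together with (9), this shows that the new residual has norm at most $601NK$. It is even and has blocks of size $b$, so the invariant is restored.

**Step 5: Count the rows.** A round adds $5000NK+2(s+K)qb\le5002NK$ rows. Their supports depend only on $N$, $K$ and $b$. The supports split into identical pairs, because $h$ and all the numbers $2K_k$ are even. ∎

### C.3 Assembling the Hadamard matrix

Write $d=d_1$ and $n=d_2$. Let $N=2^\ell$ be the least power of two with $N\ge\max\{n,2\}$, and put
$$
K=\lfloor10^{-6}d/(N\ell)\rfloor .
$$
We have $N\le2n$ and $d\ge Cn\ell^2$, so Lemma C.2 applies when $C$ is large. Let $\Omega$ and $M$ be as in that lemma. Then $M$ is even and $m:=d-2M-1\ge0.98d$.

We will apply Lemma A.2 with $t=NK/2$, which lies between $cd/\ell$ and $d$. For large $C$, we have $d/\ell^2\ge\max\{Cn,\sqrt d\}$, and the failure probability is at most
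$$
4\cdot9^n\exp(-c'd/\ell^2)\le10^{-3}/d. \tag{13}
$$

**Step 1: Round most of the rows.** Let $g_i$ and $z_i$ be the rows of $G$ and $Z$, viewed as column vectors. Reorder them so that the $m$ largest values of $\langle g_i,z_i\rangle$ come first. Then $\sum_{i\le m}\langle g_i,z_i\rangle\ge0.98v$.

The matrix $\Pi=d^{-1}\sum_{i\le m}z_iz_i^\top$ satisfies $0\preceq\Pi\preceq I$. Hence $\|\operatorname{off}\Pi\|\le1$ and
$$
\sum_{k\ne j}\Pi_{jk}^2=(\Pi^2)_{jj}-\Pi_{jj}^2\le\Pi_{jj}-\Pi_{jj}^2\le1/4 .
$$
Since $0.52^2/0.98<0.28$, Lemma C.1 applies with
$$
y=0.52z_i,\qquad \Theta=-0.52^2\,\frac dm\operatorname{off}\Pi .
$$
Draw the rows $a_1,\dots,a_m$ of a sign matrix $A$ independently in this way. Then
$$
\mathbb E\operatorname{off}(A^\top A)=0.52^2d\operatorname{off}\Pi+m\Theta=0,\qquad
\mathbb E\sum_{i\le m}\langle g_i,a_i\rangle\ge0.5096v .
$$
The diagonal of $A^\top A$ is deterministic, and $\|\mathbb EA\|^2\le d$. By (8) and (13), with probability at least $0.008/d$,
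$$
\sum_{i\le m}\langle g_i,a_i\rangle\ge v/2,\qquad \|\operatorname{off}(A^\top A)\|\le NK/2. \tag{14}
$$
Fix such an $A$.

**Step 2: Fix the parity.** Append the row $\chi^\top$, where $\chi_j=\prod_iA_{ij}$. Each column $j$ now has an even number $\nu_j$ of negative entries. If columns $j$ and $k$ are both negative in $\nu_{jk}$ rows, their inner product is
$$
(m+1)-2\nu_j-2\nu_k+4\nu_{jk}.
$$
This is divisible by 4, because $m+1=d-2M$ is.

**Step 3: Fill the complement of the support.** Let $F$ be an $M\times n$ matrix that is zero where $\Omega_{ij}=1$ and has independent uniform signs elsewhere. The diagonal of $F^\top F$ is deterministic, and its other entries have mean zero. By (13), we may require $\|\operatorname{off}(F^\top F)\|\le NK/2$. All entries of $F^\top F$ are even, because the row supports of $F$ split into identical pairs.

**Step 4: Cancel all inner products.** Set
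$$
E=-\tfrac12\operatorname{off}(A^\top A+\chi\chi^\top)-\operatorname{off}(F^\top F).
$$
By Steps 2 and 3, $E$ has even entries. Moreover, $\|E\|\le NK/4+n/2+NK/2\le NK$. Pad $E$ with zeros to size $N$, apply Lemma C.2, and let $W$ consist of the first $n$ columns of the output.

The supports of $F$ and $W$ are complementary, so
$$
S=\begin{pmatrix}A\\ \chi^\top\\ F+W\\ F-W\end{pmatrix}
$$
is a $d\times n$ sign matrix. It satisfies
$$
\operatorname{off}(S^\top S)=\operatorname{off}(A^\top A+\chi\chi^\top)+2\operatorname{off}(F^\top F)+2E=0 .
$$
Thus $S\in\mathcal H$.

**Step 5: Retain the alignment.** Negating a row does not change $S^\top S$. Negate each of the last $2M+1$ rows whose inner product with the corresponding row of $G$ is negative. By (14), we then have $\langle G,S\rangle\ge v/2$. Restoring the original row order completes the proof. ∎

## Appendix D. Proofs of Theorems 4.3 and 4.5

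### D.1 Proof of Theorem 4.3

By (2) and (4), the step satisfies $\langle G_t,S_t\rangle\ge\kappa\Psi_\tau(G_t)$ and $\|S_t\|\le r\tau$. Assumption 4.2 gives the descent inequality. Summing it and using $f(X_T)\ge f_{\inf}$ gives the second inequality, and substituting the step size gives the rate.

For (6), the same argument applies with $\kappa=1$ and $\bar L=Ld_1d_2$ at every radius. The choice of $\tau_t$ puts $\operatorname{sign}(\mathcal O(G_t))$ in $\mathcal K_{\tau_t}$. Therefore
$$
\Psi_{\tau_t}(G_t)\ge\langle G_t,\operatorname{sign}(\mathcal O(G_t))\rangle\ge\Phi_t ,
$$
where the last inequality is proved in Appendix E of Wang et al. (2026). By (2), we also have $\Psi_{\tau_t}(G_t)\ge\|G_t\|_*$. ∎

### D.2 Proof of Theorem 4.5

Write $\Psi=\Psi_\tau$, $\xi_t=\xi_t'+\xi_t''$, $e_t=\widetilde G_t-G_t$ and $u=\sqrt{L_\tau\Delta/T}$.

**Step 1: Norm control and descent.** The matrix $\lambda X_{t+1}$ is a convex combination of $\lambda X_t$ and $-S_t$. By induction, $\lambda\|X_t\|_{(\tau)}\le r$, and hence $\|X_{t+1}-X_t\|_{(\tau)}\le2r\eta$.

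By (4) and $\kappa\le r$,
$$
\langle G_t,S_t\rangle\ge\kappa\Psi(\widetilde G_t)-r\Psi(e_t)\ge\kappa\Psi(G_t)-2r\Psi(e_t).
$$
Smoothness now gives
$$
f(X_{t+1})\le f(X_t)-\eta\big[\kappa\Psi(G_t)+\lambda\langle G_t,X_t\rangle\big]+2r\eta\Psi(e_t)+2r^2L_\tau\eta^2. \tag{15}
$$

**Step 2: Averaging the noise.** Let $a=(a_k)$ be deterministic weights. Cross terms between different times have mean zero, so
$$
\mathbb E\Big\|\sum_ka_k\xi_k'\Big\|_1\le\|a\|_2\sum_{ij}\sigma_{ij}.
$$
For $\Xi=\sum_ka_k\xi_k''$, concavity and monotonicity of $A\mapsto\operatorname{tr}A^{1/2}$ give
$$
\mathbb E\|\Xi\|_*\le\operatorname{tr}(\mathbb E\,\Xi\Xi^\top)^{1/2}\le\|a\|_2\operatorname{tr}V .
$$
By (2), it follows that $\mathbb E\Psi(\sum_ka_k\xi_k)\le\sigma\|a\|_2$.

**Step 3: Tracking the gradient.** Unrolling the momentum recursion gives
$$
M_t-G_t=-\beta_2^{t+1}G_0+\gamma\sum_{k=0}^t\beta_2^{t-k}\xi_k+\sum_{k=1}^t\beta_2^{t-k+1}(G_{k-1}-G_k).
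$$
Smoothness and lower boundedness imply $\Psi(G_0)\le\sqrt{2L_\tau\Delta}$. Also,
$$
\frac1T\sum_{t<T}\beta_2^{t+1}\le\min\{1,(\gamma T)^{-1}\}\le(\gamma T)^{-1/2}.
$$
By Step 2, the noise term has expected $\Psi$-norm at most $\sigma\sqrt\gamma$. By Step 1, the last term has $\Psi$-norm at most $2rL_\tau\eta\beta_2/\gamma$.

Since $e_t=(1-\beta_1)\xi_t+\beta_1(M_t-G_t)$ and $1-\beta_1\le\sqrt\gamma$,
$$
\frac1T\sum_{t<T}\mathbb E\Psi(e_t)\le\frac{\sqrt2\,u}{\sqrt\gamma}+2\sigma\sqrt\gamma+\frac{2rL_\tau\eta\beta_2}\gamma .
$$

**Step 4: Summation.** Sum (15), divide by $\eta T$, and use $2+4\beta_2/\gamma\le4/\gamma$. The left side of (7) is at most
$$
\frac\Delta{\eta T}+\frac{4r^2L_\tau\eta}\gamma+\frac{2\sqrt2\,ru}{\sqrt\gamma}+4r\sigma\sqrt\gamma
\le\frac{7ru}{\sqrt\gamma}+4r\sigma\sqrt\gamma .
$$
If $\sigma\le u$, then $\gamma=1$ and this is at most $11ru$. Otherwise $\gamma=u/\sigma$, and it equals $11r\sqrt{u\sigma}$. This proves (7). ∎
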